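# The price of nesting in branch-and-bound algorithms for 2D-3D correspondence-free registration – Complexity analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This report determines how much the nested structure of the Branch-and-Bound (BnB) algorithms of [1, 2] can cost when the inner accuracy is chosen as well as possible. We count bound evaluations at accuracy $\epsilon$, assuming that the bounds are first-order and that the inner search restarts for every outer cube. On each instance the count is compared with an integral which, up to a constant, bounds the cost of unnested BnB.

For a translation search nested in a rotation search, the worst-case ratio is $\Theta(\epsilon^{-3/2})$. The upper bound is achieved by making the inner accuracy proportional to the size of the outer cube. The lower bound holds for every accuracy schedule, on registration scenes that depend on $\epsilon$. For Lipschitz objectives we find the exact exponent for any number of levels. It is $d/e+O(1)$ when $d$ variables are nested one at a time.

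On a fixed scene with no model point in the camera centre cube, the ratio is at most $\epsilon^{-3/4-o(1)}$, and on one omnidirectional scene it is $\Omega(\epsilon^{-1/4})$. Finally, the baseline and both annealing schedules have ratio $\Omega(\epsilon^{-3}/\log(1/\epsilon))$ on a family of Lipschitz objectives with bounds clipped at zero.

---

## 1. Statement of the problem

A *scene* consists of unit bearing vectors $X_1,\dots,X_N$, model points $Y_1,\dots,Y_M$, an inlier count $k$, and a camera centre cube $\Omega_C$ containing no model point. A rotation $\mathsf R_{\mathbf r}$ is given by its axis-angle vector $\mathbf r\in\Omega_R=[-\pi,\pi]^3$. The objective is

$$f={\sum_i}^{*}f_i,\qquad f_i(\mathbf r,\mathbf C)=\min_j\angle(\mathsf R_{\mathbf r}(Y_j-\mathbf C),X_i),$$

where $\sum^*$ adds the $k$ smallest terms.

Brown, Windridge and Guillemaut [1] minimise $f$ by an outer BnB over $\Omega_R$. Each rotation cube is bounded by inner searches over $\Omega_C$, run to accuracy $\epsilon_I$. With $U_O$ and $L_O$ the outer bounds, their three schedules are:

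- *baseline*: $\epsilon_I=\epsilon/\tau$;
- *deterministic annealing*: $\epsilon_I=(U_O-L_O)/\tau$;
- *probabilistic annealing*: a value between these two.

All three converge for $\tau>2$ [2]. Annealing is meant to remove wasted inner work. **Can some schedule make nested search as economical as unnested search on every instance, and if not, how much must be lost?**

**Bounds.** More generally, let $f$ have minimum $f^*$ on $\Omega=\Omega_1\times\dots\times\Omega_m$, where $\Omega_i$ is a cube of dimension $d_i$. Put $D_i=d_1+\dots+d_i$ and $d=D_m$. A *box* is a product $B=\omega_1\times\dots\times\omega_m$ of closed axis-parallel cubes $\omega_i\subseteq\Omega_i$, which may be single points. Write $\delta(\omega_i)$ for the half side-length and $\delta(B)=\sum_i\delta(\omega_i)$. A bound $L$ is *first-order*, with constant $K$, if

$$f(x)-K\delta(B)\le L(B)\le f(x)\qquad\text{for every box }B\text{ and every }x\in B.\tag{1}$$

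In particular, $f$ varies by at most $K\delta(B)$ on $B$. An *evaluation* computes $L(B)$ and the value of $f$ at the centre of $B$.

For a scene, we call $L$ *termwise* if $L(B)\le\sum_i^*\min_Bf_i$. The bound of Brown et al. takes each angle at the centre $(\mathbf r_0,\mathbf C_0)$ of $\omega_R\times\omega_C$, subtracts

$$\sqrt3\,\delta(\omega_R)+\arcsin\big(\sqrt3\,\delta(\omega_C)/|Y_j-\mathbf C_0|\big),$$

and clips at zero. The arcsine is read as $\pi$ when undefined (see [2, Eq. (2)] and [4, Eq. (16)]). This bound is termwise and first-order, with $K$ depending only on $k$ and the distance from the model to $\Omega_C$.

**Nested algorithms.** An *$\epsilon$-certificate* is a finite cover of $\Omega$ by boxes with $L(B)\ge f^*-\epsilon$. It is *nested* if it is formed by covering $\Omega_1$ with cubes, covering $\Omega_2$ separately for each of them, and so on, and taking the resulting products. An algorithm is *nested* if the boxes it evaluates include a nested certificate. For scenes, rotation is always the outer level.

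The algorithms of [1] are nested in this sense. At termination, every queued or discarded rotation cube has a lower bound of at least $U_O-\epsilon\ge f^*-\epsilon$, justified by the final cubes of its inner search. This remains true for any schedule or search order, with local refinement, and even when $f^*$ is known in advance. It does not cover methods in which a rotation cube inherits the discarded translation cubes of its parent.

**Benchmark.** For $0<\epsilon\le1$, let

$$S(f,\epsilon)=\int_\Omega\frac{dx}{(f(x)-f^*+\epsilon)^d}.$$

Bachoc, Cesari and Gerchinovitz [6] showed that unnested Lipschitz BnB uses $O(S)$ evaluations. They also showed that this is optimal up to a logarithm when the Lipschitz constant is strictly overestimated, and Zhao [7] removed the logarithm.

Nested search was adopted in Go-ICP [3] and GOPAC [4] to save memory and computation. Langiu et al. [5] point out, in stochastic programming, that it revisits subdomains. We know of no earlier determination of its overhead relative to $S$. Our results concern evaluation counts, so they do not contradict the savings in memory or in the cost of one evaluation. They also make no claim about typical scenes.

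Throughout, $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants independent of $\epsilon$.

## 2. Proof of the upper bound

We analyse the *scale-matched* algorithm, which bounds every cube to an accuracy proportional to its own size. This rule is borrowed from multi-fidelity optimisation [8, 9], where the cost of an approximate value is a prescribed function of its accuracy. Here that cost depends on the slice of $f$ being searched. We first show that every evaluated box lies over a nearly optimal point at each level. We then count such boxes, and finally sum over all combinations of scales.

Rescale each $\Omega_i$ to a unit cube, which only changes constants, and assume $K\ge1$. Put $A=mK$. Let $n\ge0$ be the least integer with $A2^{-n}\le\epsilon$, so that $2^n\le2A/\epsilon$. A dyadic cube has *depth* $a$ if its side-length is $2^{-a}$. For a prefix $P=\omega_1\times\dots\times\omega_{i-1}$, let $\mu(P)$ be the minimum of $f$ over $P\times\Omega_i\times\dots\times\Omega_m$.

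The procedure $\mathrm{Search}(P,b)$ returns $\ell\le\mu(P)\le u$ with $u-\ell\le A2^{-b}$, where $u$ is the value of $f$ at a known point:

1. If $P$ is a full box, return $L(P)$ and the value of $f$ at its centre.
2. Otherwise maintain a dyadic partition of $\Omega_i$, initially $\{\Omega_i\}$. Each new cube $\omega$, of depth $a$, receives $(\ell(\omega),u(\omega))=\mathrm{Search}(P\times\omega,a)$.
3. Select a cube with least $\ell(\omega)$. If its depth is $b$, return its pair. Otherwise split it into $2^{d_i}$ cubes and repeat.

The algorithm is the call $\mathrm{Search}(\emptyset,n)$. It terminates because the depths of every evaluated box satisfy $n\ge a_1\ge\dots\ge a_m$, and it evaluates no box twice. Step 1 is correct since $K\delta(B)\le A2^{-a_m}$. Step 3 is correct by induction, since the least $\ell(\omega)$ over a partition is at most $\mu(P)$.

**Lemma S1 (near-optimality of evaluated boxes):** *If $\omega_1\times\dots\times\omega_m$ is evaluated and has depths $a_1,\dots,a_m$, then $\mu(\omega_1\times\dots\times\omega_i)\le f^*+3iA2^{-a_i}$ for every $i$.*

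**Proof:** Let $P=\omega_1\times\dots\times\omega_{i-1}$. If $a_i=0$, then $\mu(P\times\omega_i)=\mu(P)$. Otherwise the parent $\omega'$ of $\omega_i$ had the least lower bound when it was split, so

$$\mu(P\times\omega')\le u(\omega')\le\ell(\omega')+2A2^{-a_i}\le\mu(P)+2A2^{-a_i}.$$

Moving the $i$th block of a minimiser from $\omega'$ into $\omega_i$ changes $f$ by at most $K2^{-a_i}$. In both cases $\mu(P\times\omega_i)\le\mu(P)+3A2^{-a_i}$. The claim follows by induction from $\mu(\emptyset)=f^*$, because the depths do not increase. □

Let $Q_j$ be the number of dyadic cubes of $\Omega$ of depth $j$ containing a point where $f\le f^*+3mA2^{-j}$. The next lemma is the comparison between packings and integrals from [6], in the form needed here.

**Lemma S2 (number of nearly optimal cubes):** *We have $\sum_{j=0}^nQ_j\lesssim S(f,\epsilon)$.*

**Proof:** Put $A'=(3m+3)A$. For $j\le n$, we have $f-f^*+\epsilon\le A'2^{-j}$ throughout every cube counted by $Q_j$. Hence

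$$\sum_{j=0}^nQ_j\le\int_\Omega\sum_{j\ge0}2^{jd}\,\mathbf 1\big[f(x)-f^*+\epsilon\le A'2^{-j}\big]\,dx\le2A'^d\,S(f,\epsilon),$$

by summing the geometric series at each point. □

**Theorem S1 (cost of the scale-matched algorithm):** *Define*

$$\gamma=\max_{1\le l\le m}\ D_l\sum_{i>l}\frac{d_i}{D_i}.\tag{2}$$

*For every objective with a first-order bound, the scale-matched algorithm certifies an $\epsilon$-optimal point using $O(\epsilon^{-\gamma}S(f,\epsilon))$ evaluations. The constant depends only on $K$ and the cubes $\Omega_i$.*

**Proof:** Let $E(a)$ be the number of evaluated boxes with depths $a=(a_1,\dots,a_m)$, and fix a level $l$. By Lemma S1, the ancestors of $\omega_1,\dots,\omega_l$ at depth $a_l$ form the projection of a cube counted by $Q_{a_l}$. Given these ancestors, there are at most $2^{d_i(a_i-a_l)}$ choices of $\omega_i$ for $i\le l$, and at most $2^{d_ia_i}$ for $i>l$. Therefore

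$$E(a)\le Q_{a_l}\,2^{\sum_id_ia_i-D_la_l}.\tag{3}$$

Assign each $a$ to a pair $(l,j)$, where $l$ maximises $D_la_l$ and $j=a_l$. With $\rho=D_lj$, every vector assigned to this pair satisfies $a_i\le\min\{n,\rho/D_i\}$ for all $i$. Summing (3) over these vectors, one geometric series at a time, gives at most $2^mQ_j2^{\varphi(\rho)}$, where

$$\varphi(\rho)=\sum_id_i\min\{n,\rho/D_i\}-\rho.$$

The function $\varphi$ is linear between consecutive points of $0,nD_1,\dots,nD_m$. It vanishes at $0$, and $\varphi(nD_h)=nD_h\sum_{i>h}d_i/D_i\le\gamma n$. So $\varphi\le\gamma n$ on $[0,nd]$, and

$$\sum_aE(a)\le m2^m2^{\gamma n}\sum_{j=0}^nQ_j.$$

Lemma S2 and $2^n\le2A/\epsilon$ complete the proof. □

Treating all variables as one block gives $\gamma=0$, so unnested BnB uses $O(S)$ evaluations with any first-order bound. Two levels give $\gamma=d_1d_2/(d_1+d_2)$, which is $3/2$ for registration. Nesting $d$ variables one at a time gives

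$$\gamma=\max_l\ l\left(\frac1{l+1}+\dots+\frac1d\right)=\frac de+O(1),$$

the maximisation familiar from the secretary problem.

## 3. Proof of tightness

We next show that no nested algorithm improves on (2), first for Lipschitz objectives and then for scenes. Boxes must be small wherever $f$ is nearly optimal, which is the cluster effect studied in [10, 11]. Nesting multiplies the costs of clusters that an unnested search only adds. A narrow valley forces many small outer cubes, and each of them must search the same shallow plateau again.

On $[0,1]^d$, Lipschitz constants refer to the norm $\sum_i\|x_i\|_\infty$. The *Lipschitz bound* is $L(B)=f(c_B)-\delta(B)$, where $c_B$ is the centre of $B$. If $f$ is $\frac12$-Lipschitz, this bound is first-order with $K=3/2$, and every box of an $\epsilon$-certificate satisfies

$$\delta(B)\le2(f(x)-f^*+\epsilon)\qquad\text{for all }x\in B.\tag{4}$$

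**Theorem S2 (tightness for any number of levels):** *For all $d_1,\dots,d_m$ and $0<\epsilon\le1$, there is a $\frac12$-Lipschitz function $f$ on $[0,1]^d$ such that, under the Lipschitz bound, every nested $\epsilon$-certificate has $\gtrsim\epsilon^{-\gamma}S(f,\epsilon)$ boxes.*

**Proof:** Let $l$ attain the maximum in (2). Put $\eta_i=\epsilon$ for $i\le l$ and $\eta_i=\epsilon^{D_l/D_i}$ for $i>l$. Define

$$f(x)=\min_{l\le i\le m}\Big(\eta_i+\frac12\sum_{h>i}\|x_h\|_\infty\Big).$$

Then $f^*=\epsilon$, so $S=\int f^{-d}$. The $i$th expression depends on $d-D_i$ variables. By scaling, the integral of its $(-d)$th power is $\lesssim\eta_i^{-D_i}=\epsilon^{-D_l}$. Hence $S\lesssim\epsilon^{-D_l}$.

Take any cube $\omega_i$ at level $i$ of a nested certificate. It is a factor of a box containing a point with $x_h=0$ for all $h>i$. At that point $f\le\eta_i$, so (4) gives $\delta(\omega_i)\le2\eta_i$. Every cover used at level $i$ therefore has at least $(4\eta_i)^{-d_i}$ cubes. The number of boxes is at least

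$$\prod_i(4\eta_i)^{-d_i}=4^{-d}\epsilon^{-D_l-\gamma}.\qquad\square$$

For scenes we cannot prescribe $f$ freely, and termwise bounds can be much tighter than the Lipschitz bound. Two lemmas replace the last part of the argument.

**Lemma S3 (counting a nested certificate):** *Let $m=2$. For $i=1,2$, let $G_i\subseteq\Omega_i$ lie in an affine subspace of dimension $p_i$ and have volume $|G_i|$ there. Suppose that a nested certificate has the following properties:*

*(i) for each $x\in G_1$, there is $y\in\Omega_2$ such that every box containing $(x,y)$ has $\delta(B)\lesssim\epsilon$;*

*(ii) every box meeting $G_1\times G_2$ has $\delta(B)\lesssim\eta$.*

*Then it has $\gtrsim|G_1||G_2|\,\epsilon^{-p_1}\eta^{-p_2}$ boxes.*

**Proof:** The inner cubes of each outer cube cover $\Omega_2$. By (i), every outer cube meeting $G_1$ therefore has size $\lesssim\epsilon$, so there are $\gtrsim|G_1|\epsilon^{-p_1}$ of them. By (ii), each needs $\gtrsim|G_2|\eta^{-p_2}$ inner cubes to cover $G_2$. □

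**Lemma S4 (box size under a termwise bound):** *Let $L$ be termwise, let $x$ be a pose, and let $I$ index $k$ smallest residuals at $x$. Fix one rotation coordinate, one translation coordinate, and constants $c,t_0>0$ and $c'\ge0$. Suppose that whenever $x'\in\Omega$ is obtained from $x$ by changing one of these coordinates by $\pm t$, with $0\le t\le t_0$, some $i\in I$ satisfies*

$$f_i(x')\le f_i(x)-ct+c'\epsilon.$$

*If $f(x)-f^*+\epsilon$ is sufficiently small in terms of these constants, then every box of an $\epsilon$-certificate containing $x$ has $\delta(B)\lesssim f(x)-f^*+\epsilon$.*

**Proof:** Let $\omega$ be either factor of $B$, and put $t=\min\{\delta(\omega),t_0\}$. One of the two moves by $\pm t$ in the corresponding coordinate stays in $B$. Thus

$$f^*-\epsilon\le L(B)\le\sum_{i\in I}\min_Bf_i\le f(x)-ct+c'\epsilon.$$

So $t\lesssim f(x)-f^*+\epsilon$. When the right-hand side is small, this forces $t=\delta(\omega)$. □

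**Theorem S3 (tightness for registration):** *There is a cube $\Omega_C$ with the following property. For every sufficiently small $\epsilon$, there is a scene with $N=k=8$ and $M=O(1/\epsilon)$, whose model points are at distance at least $1/2$ from $\Omega_C$, such that $S(f,\epsilon)\lesssim\epsilon^{-3/2}$. Under any termwise bound, every nested $\epsilon$-certificate for this scene has $\gtrsim\epsilon^{-3}$ boxes.*

With the bound of Brown et al., every nested algorithm thus needs, up to a constant, at least the square of the unnested cost on these scenes.

**Proof:** *Construction.* Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis, and put

$$\mathbf w_0=\tfrac15(3,4,0),\quad\mathbf w_1=\tfrac1{\sqrt2}(0,1,1),\quad\mathbf w_2=\tfrac1{\sqrt2}(1,0,1),\quad\mathbf w_3=\tfrac1{\sqrt2}(1,1,0).$$

Let $T$ be the set of these seven directions. A rotation mapping $T$ into itself preserves the positive octant, so it permutes the axes cyclically. It must keep $\mathbf w_0$ in $T$, so it is the identity.

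Put $\mathbf n_0=\frac15(4,-3,0)$ and $\mathbf n_p=\mathbf e_p$ for $p=1,2,3$. Then $\mathbf n_p\perp\mathbf w_p$. Set $\mathbf t_p=\mathbf n_p\times\mathbf w_p$, so that $\mathbf t_0=\mathbf e_3$.

Choose positive constants $r_0,\lambda,\theta,h$ in this order, each sufficiently small in terms of the preceding ones. Let $\Omega_C=[-h,h]^3$ and $\eta=\sqrt\epsilon$. The eight bearings are

$$\mathbf e_1,\ \mathbf e_2,\ \mathbf e_3,\qquad\mathbf w_1,\ \mathbf w_2,\ \mathbf w_3,\qquad X_\pm=\cos\theta\,\mathbf w_0\pm\sin\theta\,\mathbf n_0.$$

First consider an ideal model made of:

- the four segments $\mathbf w_p+[-\lambda,\lambda]\,\mathbf t_p$;
- three caps at infinity, of angular radius $\eta$, centred at $\mathbf e_1,\mathbf e_2,\mathbf e_3$;
- three points at infinity $\mathbf z_1,\mathbf z_2,\mathbf z_3$, with $\angle(\mathbf z_p,\mathbf w_p)=7\eta$.

The actual model replaces the segments and caps by $\epsilon$-nets, and places the directions at infinity at distance $1/\epsilon$. It has $O(1/\epsilon+\eta^2/\epsilon^2)=O(1/\epsilon)$ points. Each residual $f_i$ differs from its ideal counterpart $g_i$ by $O(\epsilon)$, uniformly in the pose. Write $g=\sum_ig_i$.

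*Large rotations.* The only $\mathbf r\in\Omega_R$ representing the identity is $0$. By compactness, there is $c_1>0$, depending only on $r_0$, such that for $|\mathbf r|\ge r_0$ some member of $\mathsf R_{\mathbf r}^{-1}T$ is at angle at least $c_1$ from $T$. Every member of $T$ is within $\theta$ of a bearing, and every model direction is within $O(\lambda)$ of $T$. Hence

$$g\ge c_1-O(\lambda)\ge2\theta+c_1/2\qquad\text{for }|\mathbf r|\ge r_0.$$

*Small rotations.* For $|\mathbf r|\le r_0$, every bearing is matched to a part of the model near its own member of $T$. We examine the three groups of bearings in turn.

The bearings $\mathbf e_p$ contribute $\sum_p\max\{0,\angle(\mathsf R_{\mathbf r}\mathbf e_p,\mathbf e_p)-\eta\}$. This vanishes for $|\mathbf r|\le\eta$. It is always at least $|\mathbf r|/3-\eta$, because some $\mathbf e_p$ makes an angle of at least $\pi/4$ with the rotation axis.

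Now consider a segment with frame $(\mathbf w,\mathbf n,\mathbf t)$ and a bearing $X=\cos\alpha\,\mathbf w+\sin\alpha\,\mathbf n$. The plane through $\mathbf C$ and the segment has unit normal

$$\boldsymbol\nu=\cos\phi\,\mathbf n+\sin\phi\,\mathbf w,\qquad\phi(\mathbf C)=\arctan\frac{\mathbf C\cdot\mathbf n}{1-\mathbf C\cdot\mathbf w}.$$

From $\mathsf R_{\mathbf r}^{-1}X=X-\mathbf r\times X+O(|\mathbf r|^2)$ we obtain

$$\boldsymbol\nu\cdot\mathsf R_{\mathbf r}^{-1}X=\sin(\alpha+\phi)+(\mathbf r\cdot\mathbf t)\cos(\alpha+\phi)+O(|\mathbf r|^2).$$

The signed angle from the bearing to this plane is therefore the smooth function

$$s(\mathbf r,\mathbf C)=\alpha+\phi(\mathbf C)+\mathbf r\cdot\mathbf t+O(|\mathbf r|^2),\tag{5}$$

with an absolute constant in the remainder. The angle to the segment is at least $|s|$. Equality holds for $|\alpha|,|\mathbf r|\le\theta$, since $\theta$ and $h$ are small compared with $\lambda$.

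Let $s_\pm$ be the functions (5) for $X_\pm$, and let $g_\pm$ be their residuals. Then

$$g_++g_-\ge s_+-s_-=2\theta+O(|\mathbf r|^2).$$

For $|\mathbf r|\le\theta/4$ we have $g_\pm=\pm s_\pm$, so this is an equality.

Let $s_1,s_2,s_3$ be the functions (5) for $\mathbf w_1,\mathbf w_2,\mathbf w_3$. Their Jacobian with respect to $\mathbf C$ at the origin is the identity. Since $h$ and $\epsilon$ are small, the implicit function theorem gives, for each $|\mathbf r|\le6\eta$, a common zero $\mathbf C(\mathbf r)\in\Omega_C$, with $\sum_p|s_p|\gtrsim|\mathbf C-\mathbf C(\mathbf r)|$ on $\Omega_C$. For these rotations, the angle from $\mathsf R_{\mathbf r}^{-1}\mathbf w_p$ to $\mathbf z_p$ lies in $[\eta,13\eta]$. The residual of $\mathbf w_p$ thus lies between $\min\{|s_p|,\eta\}$ and $\min\{|s_p|,13\eta\}$.

Adding the three groups gives, for some $c_2>0$,

$$g\ge\begin{cases}2\theta-O(\epsilon)+c_2\min\{\eta,|\mathbf C-\mathbf C(\mathbf r)|\},&|\mathbf r|\le6\eta,\\2\theta+c_2|\mathbf r|,&|\mathbf r|>6\eta.\end{cases}\tag{6}$$

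The second line uses $|\mathbf r|/6-O(|\mathbf r|^2)\ge|\mathbf r|/12$ for $|\mathbf r|\le r_0$, and the estimate for large rotations otherwise. In the other direction, for $|\mathbf r|\le\eta$,

$$g(\mathbf r,\mathbf C(\mathbf r))\le2\theta+O(\epsilon),\qquad g(\mathbf r,\mathbf C)\le2\theta+O(\eta)\quad\text{for all }\mathbf C\in\Omega_C.\tag{7}$$

In particular $f^*=2\theta+O(\epsilon)$.

*The benchmark.* Since $f\ge f^*$, the errors $O(\epsilon)$ can be absorbed into $f-f^*+\epsilon$. By (6), this quantity is $\gtrsim\epsilon+\min\{\eta,|\mathbf C-\mathbf C(\mathbf r)|\}$ for $|\mathbf r|\le6\eta$, and $\gtrsim|\mathbf r|$ otherwise. Therefore

$$S\lesssim\eta^3(\epsilon^{-3}+\eta^{-6})+\int_{|\mathbf r|>6\eta}|\mathbf r|^{-6}\,d\mathbf r\lesssim\epsilon^{-3/2}.$$

*Nested certificates.* By (5), the derivatives $\partial s_\pm/\partial r_3$ and $\partial s_\pm/\partial C_1$ are at least $1/2$ for $|\mathbf r|\le\theta/4$. Increasing either coordinate lowers $g_-$ at rate at least $1/2$, and decreasing it lowers $g_+$ likewise. So Lemma S4 applies, with $c=1/2$ and $t_0=\theta/8$, at every pose with $|\mathbf r|\le\eta$.

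By (7), Lemma S3 now applies with $G_1=\{|\mathbf r|\le\eta\}$ and $G_2=\Omega_C$. It gives $\gtrsim\eta^3\epsilon^{-3}\eta^{-3}=\epsilon^{-3}$ boxes. □

## 4. Proof of the bounds for a fixed instance

The hard instances above change with $\epsilon$. We now fix the instance, with $m=2$ and $d_1=d_2=3$, and let $\epsilon$ tend to zero. We first find the worst nested exponent compatible with a given benchmark exponent. This shows that the scene in Theorem S3 had to vary. We then show that a polynomial loss nevertheless occurs on one fixed scene.

**Theorem S4 (exponent for a fixed objective):** *Let $f$ have a first-order bound, and suppose that $S(f,\epsilon)\lesssim\epsilon^{-\sigma}$ for all $0<\epsilon\le1$.*

*(a) The scale-matched algorithm uses $O(\epsilon^{-\sigma-\sigma(3-\sigma)/3})$ evaluations if $0<\sigma<3$, and $O(\epsilon^{-\sigma})$ if $\sigma>3$.*

*(b) For every $0<\sigma<3$, there is a $\frac12$-Lipschitz $f$ with $S\asymp\epsilon^{-\sigma}$ such that, under the Lipschitz bound, every nested $\epsilon$-certificate has $\gtrsim\epsilon^{-\sigma-\sigma(3-\sigma)/3}$ boxes, whichever block is outermost.*

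**Proof:** (a) Lemma S2 gives $Q_j\lesssim2^{\sigma j}$. Consider an evaluated box with depths $(a,b)$. By Lemma S1, its first factor is a projection of a cube counted by $Q_a$, and its second factor is a projection of a cube counted by $Q_b$. Together with (3) for $l=2$, this gives

$$E(a,b)\le\min\{Q_aQ_b,\ 2^{3(a-b)}Q_b\}.\tag{8}$$

Thus $E(a,b)\lesssim\min\{2^{\sigma(a+b)},2^{3a-(3-\sigma)b}\}$. For $\sigma<3$, the first term increases geometrically in $b$ and the second decreases geometrically. They agree at $b=a(3-\sigma)/3$, so

$$\sum_bE(a,b)\lesssim2^{a(\sigma+\sigma(3-\sigma)/3)}.$$

For $\sigma>3$, summing the second term over $b\le a$ gives $O(2^{\sigma a})$. In both cases it remains to sum over $a\le n$.

(b) Put $\beta=3/(3-\sigma)$. On $[0,1]^3\times[0,1]^3$, take the symmetric function

$$f(x,y)=\frac1{2\beta}\min\big\{\|x\|_\infty^\beta+\|y\|_\infty,\ \|x\|_\infty+\|y\|_\infty^\beta\big\}.$$

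Then $S\asymp\int(\|x\|_\infty^\beta+\epsilon)^{-3}dx\asymp\epsilon^{-\sigma}$. Let $\eta=\epsilon^{1/\beta}$, $G_1=[0,\eta]^3$ and $G_2=[0,\eta^{1/\beta}]^3$. We have $f\le\epsilon$ on $G_1\times\{0\}$ and $f\le\eta$ on $G_1\times G_2$. By (4) and Lemma S3, the number of boxes is $\gtrsim\epsilon^{-\sigma}\eta^{-\sigma}$, as claimed. □

**Corollary S1 (upper bound for a fixed scene):** *For every fixed scene and first-order bound, the scale-matched algorithm uses at most $\epsilon^{-3/4-o(1)}S(f,\epsilon)$ evaluations as $\epsilon\to0$.*

**Proof:** We use the theorem of Comte, Lion and Rolin [12]: in a globally subanalytic family of bounded sets, the volume is a polynomial in finitely many globally subanalytic functions of the parameter and their logarithms.

Each angle in the definition of $f$ has a compact semianalytic graph, so $f$ is globally subanalytic. The theorem therefore applies to $V(t)=\operatorname{vol}\{f-f^*\le t\}$. Globally subanalytic functions of one variable have Puiseux expansions at $0$. As $V$ is positive, it follows that $V(t)=t^{\kappa+o(1)}$ for some $\kappa\ge0$. Since $f$ is Lipschitz, $\kappa\le6$. Hence

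$$S(f,\epsilon)=6\int_0^\infty V(t)(t+\epsilon)^{-7}dt=\epsilon^{-(6-\kappa)+o(1)}.$$

Apply Theorem S4(a) with $\sigma$ decreasing to $6-\kappa$, and use $\sigma(3-\sigma)/3\le3/4$. □

**Theorem S5 (separation on a fixed scene):** *There is a scene with $N=24$, $M=14$ and $k=22$, in which two bearings are antipodal, such that $S(f,\epsilon)\lesssim\epsilon^{-1}$. Under any termwise bound, every nested $\epsilon$-certificate for this scene has $\gtrsim\epsilon^{-5/4}$ boxes as $\epsilon\to0$.*

**Proof:** *Construction.* Choose distinct unit vectors $\mathbf v_1,\dots,\mathbf v_5$ within angle $1/10$ of $(1,1,1)$, with their ten pairwise angles all different. Let $T$ now consist of these vectors and $\mathbf e_1,\mathbf e_2,\pm\mathbf e_3$. A rotation mapping all the $\mathbf v_i$ into $T$ must permute them, since no other pairs in $T$ are as close. It then preserves each pair, so it is the identity.

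For small $h>0$, put $\mathbf C^{(1)}=0$, $\mathbf C^{(2)}=h(1,-1,0)$ and $\Omega_C=[-2h,2h]^3$. The model points are

$$\mathbf C^{(1)}+\{\mathbf v_1,\dots,\mathbf v_5,\mathbf e_1,\mathbf e_2\}\qquad\text{and}\qquad\mathbf C^{(2)}+\{\mathbf v_1,\dots,\mathbf v_5,\mathbf e_3,-\mathbf e_3\}.$$

The bearings are $\mathbf e_1,\mathbf e_2,\pm\mathbf e_3$ and, for each $i$, four directions at a small angle $\theta$ from $\mathbf v_i$, arranged in a right-angled cross. Let $x_p$ be the pose $(0,\mathbf C^{(p)})$ for $p=1,2$.

At the pose $x_p+z$, with $z=(\mathbf r,\mathbf c)$, the angle between a unit vector $\mathbf v$ and the image of $\mathbf C^{(p)}+\mathbf v$ is

$$\Delta_{\mathbf v}(z)=|J_{\mathbf v}z|+O(|z|^2),$$

where $J_{\mathbf v}z$ is the component of $\mathbf r\times\mathbf v-\mathbf c$ orthogonal to $\mathbf v$.

Any three of the maps $J_{\mathbf v_i}$ have trivial common kernel. Indeed, suppose that $\mathbf r\times\mathbf v_i-\mathbf c=\lambda_i\mathbf v_i$ for three indices. Subtracting two equations and taking the inner product with $\mathbf v_i-\mathbf v_j$ gives $(\lambda_i+\lambda_j)(1-\mathbf v_i\cdot\mathbf v_j)=0$. So all three $\lambda_i$ vanish. The three points are not collinear, so $z=0$. Consequently, on a neighbourhood of $0$ independent of $h$, any three of the $\Delta_{\mathbf v_i}(z)$ have sum $\asymp|z|$.

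*Location of the minima.* Let $f^0$ be the objective for $\theta=0$, with each $\mathbf v_i$ counted four times. It vanishes at $x_1$ and $x_2$. At any zero of $f^0$, every $\mathbf v_i$ is matched exactly, because only two residuals are trimmed. All model directions are within $O(h)$ of $T$, so by compactness the rotation tends to the identity as $h\to0$.

For small $h$, each $\mathbf v_i$ is therefore matched to $\mathbf C^{(p)}+\mathbf v_i$ for some $p$. Three indices share the same $p$, and the preceding estimate shows that the pose is $x_p$. Fix such an $h$.

The vector $(1,-1,0)$ is parallel to no member of $T$. Hence, at $x_p$ and for $\theta=0$, the 22 inliers have unique matches and the other two residuals are positive. These matches and inliers persist on a fixed neighbourhood $U_p$ of $x_p$ for all small $\theta$. Since $|f-f^0|\le20\theta$, we can fix $\theta>0$ so small that $f\ge21\theta$ outside $U_1\cup U_2$.

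*Local shape.* On $U_p$, all four bearings of a cross are matched to one model point. By the triangle inequality for the two opposite pairs, they contribute at least $4\theta$, with equality only when its image is $\mathbf v_i$. At that direction, the spherical Hessian of their sum is $2\cot\theta$ times the identity. So the contribution exceeds $4\theta$ by an amount $\asymp\Delta_{\mathbf v_i}^2$.

It follows that $f^*=20\theta$. Adding the two remaining inliers, we obtain on $U_p$

$$f(x_p+z)-f^*\asymp|z|^2+\operatorname{dist}(z,V_p),\tag{9}$$

where

$$\begin{aligned}V_1&=\ker J_{\mathbf e_1}\cap\ker J_{\mathbf e_2}=\{r_2=-r_1,\ \mathbf c=(-r_3,r_3,r_1)\},\\V_2&=\ker J_{\mathbf e_3}\cap\ker J_{-\mathbf e_3}=\{\mathbf r\parallel\mathbf e_3,\ \mathbf c\parallel\mathbf e_3\}.\end{aligned}$$

Both subspaces have dimension two. Therefore

$$S\lesssim1+\int_{\mathbb R^2}\int_{\mathbb R^4}(|u|^2+|u'|+\epsilon)^{-6}\,du'\,du\lesssim\epsilon^{-1}.$$

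*Nested certificates.* At $x_p$, changing $r_3$ or $C_3$ moves the image of $\mathbf C^{(p)}+\mathbf v_1$ with non-zero velocity. For either sign of the change, this velocity is within $\pi/4$ of one arm of the cross, whose residual therefore decreases at a positive rate. By continuity, Lemma S4 applies with uniform constants near $x_1$ and $x_2$. Take

$$G_1=\{\mathbf r:r_2=-r_1,\ |\mathbf r|\le\epsilon^{1/2}\},\qquad G_2=\{\mathbf C^{(2)}+t\mathbf e_3:|t|\le\epsilon^{1/4}\}.$$

By (9), each $\mathbf r\in G_1$ belongs to a pose in $x_1+V_1$ with $f-f^*\lesssim\epsilon$. Also $f-f^*\lesssim\epsilon^{1/2}$ on $G_1\times G_2$. Lemma S3, with $p_1=2$, $p_2=1$ and $\eta=\epsilon^{1/2}$, gives

$$\gtrsim\epsilon\cdot\epsilon^{1/4}\cdot\epsilon^{-2}\cdot\epsilon^{-1/2}=\epsilon^{-5/4}$$

boxes. □

The worst overhead exponent over fixed scenes thus lies between $1/4$ and $3/4$. We have not determined its exact value.

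## 5. Proof of suboptimality of the three schedules

It remains to compare the schedules of [1, 2] with the optimal factor $\epsilon^{-3/2}$. They take no account of the size of the rotation cube, so a small outer gap can force a very accurate search on a very large cube. The example below is a Lipschitz objective rather than a scene, with a bound clipped at zero as in [2, Eq. (2)].

We initialise $U_O$ at the centre of the search space and $L_O$ at zero. The inner search for the lower bound of $\omega_R$ minimises $\mathbf C\mapsto L(\omega_R\times\{\mathbf C\})$. It returns its least box bound once that bound is within $\epsilon_I$ of its best value.

**Theorem S6 (cost of the baseline and annealing schedules):** *For every $0<\epsilon\le1/8$, there is a non-negative $1$-Lipschitz $f$ on $[0,1]^3\times[0,1]^3$ with $S(f,\epsilon)\lesssim\log(1/\epsilon)$ and the following property. Under the bound $L(B)=\max\{0,f(c_B)-\delta(B)\}$, each of the three schedules with $\tau>2$ uses at least $(2\epsilon)^{-3}$ evaluations, whereas the scale-matched algorithm uses $O(\log^2(1/\epsilon))$.*

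**Proof:** Let $o$ be the centre of $[0,1]^3$, and put

$$f(x,y)=2\epsilon+\max\{\|x-o\|_\infty,\ \tfrac12\|y-o\|_\infty\}.$$

The excess $f-f^*$ is comparable to the distance from $(o,o)$. Hence $S\lesssim\log(1/\epsilon)$ and $Q_j=O(1)$. The bound is first-order with $K=2$. Inequality (8), which holds for every first-order bound, gives $O(n^2)$ evaluations for the scale-matched algorithm.

Under any of the three schedules, $U_O=2\epsilon$ from the start, and the initial outer cube has lower bound $0$. That cube is therefore split, and its children are searched with $\epsilon_I\le2\epsilon/\tau<\epsilon$.

A child $\omega_R$ has half side-length $1/4$. At its centre, $f$ equals $2\epsilon+1/4$ for every $y$. Consequently

$$L(\omega_R\times\omega_C)=\max\{0,2\epsilon-\delta(\omega_C)\}.$$

The inner search is thus minimising the constant $2\epsilon$. No inner cube can be discarded, even by comparison with $U_O$. The search cannot stop until all its cubes have $\delta(\omega_C)\le\epsilon_I<\epsilon$, which requires at least $(2\epsilon)^{-3}$ of them. □
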